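\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Testing Instrument Validity:\\ A Short Proof of Size Control and Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the asymptotic theory for the instrument validity test of \citet{sun}: the null limit of the statistic, local size control, and consistency. No assumption is added. The proof rests on two observations. The statistic lies between two suprema of one centered process, taken over the true and the estimated contact set. The data can be coded as a single real variable, so that one quantile coupling handles both the sample and the bootstrap. The only result taken from empirical process theory is Donsker's theorem for uniform random variables, in its almost sure form. No delta method, entropy bound, or bootstrap limit theorem is needed.
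\end{abstract}

\section{Introduction}

In the model of \citet{ia}, an instrument identifies an average effect for compliers if it is excluded from the outcome, is randomly assigned, and moves the treatment in one direction. These conditions imply inequalities on the distribution of the data. \citet{kitagawa} tested the inequalities for a binary treatment with a variance-weighted Kolmogorov--Smirnov statistic. \citet{sun} extended the test to multivalued treatments and lowered the critical value by bootstrapping only over an estimate of the contact set, the set of binding inequalities. \citet{js} adapted that test to partial monotonicity and referred to \citet{sun} for the proof. For a binary treatment and instrument, \citet{bck} recently obtained finite sample size control with a permutation critical value, which gives a different test.

The main results of \citet{sun}, Theorems 3.1 and 3.2, give the null limit of the statistic and show that the test is locally size controlled and consistent. Their proof, the only one we know, treats the statistic as a nonsmooth map evaluated near a random point. It develops a continuous mapping theorem for random maps and a delta method with random centering. Seventeen supplementary lemmas then supply uniform Donsker properties, hemicontinuity of an argmax correspondence, a derivative at a random base point, conditional weak convergence, and Hausdorff consistency. The argument finishes with the bootstrap theory of \citet{fs} and a theorem of \citet{dls} on convex functionals of Gaussian processes.

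The present paper proves both theorems without these tools. There are two simplifications. First, a finite sample inequality (Lemma \ref{lem.squeeze}) places the statistic between suprema over the true and the estimated contact set. The upper bound has the same form as the bootstrap statistic. One compactness argument therefore gives both limits, and the estimated weights need only be consistent. Second, all the events in the test are intervals in a single real variable. The sample and the bootstrap sample can then be generated from uniform variables so that every process converges path by path.

The ingredients have a history. Localizing a supremum near the population maximizers goes back to \citet{rag} and is used for stochastic dominance by \citet{lmw} and \citet{dh}. Comparing a statistic with its restriction to nearly binding inequalities is the idea behind \citet{lsw}, \citet{as}, and \citet{clr}. Lemma \ref{lem.sup} is a form of the compactness argument used to differentiate the supremum by \citet{fs} and \citet{ccr}. Bootstrap proofs by quantile coupling are due to \citet{bf} and \citet{shorack}. From \citet{sun} we keep three elementary steps, all reproved below: the sign of the local drift, the density of the contact set in its enlargement, and the crude bound on the critical value under alternatives. Our contribution is to show that these devices suffice for the whole result.

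We use the following notation. We write $Q(v)=\int v\,\mathrm{d}Q$ and $a\vee b=\max\{a,b\}$, and set $0/0=0$. The symbol $\leadsto$ denotes convergence in distribution, and $\|f\|$ is the supremum of $|f|$ over its domain. For a CDF $F$, let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$.

\section{Setup and Testable Implications}

An observation $(Y,D,Z)$ consists of an outcome $Y\in\mathbb{R}$, an ordered treatment $D\in\mathcal{D}$, and an instrument $Z\in\mathcal{Z}=\{z_1,\ldots,z_K\}$ with $K\ge2$. The smallest and largest treatments are normalized to $0$ and $1$. \citet{sun} takes $\mathcal{D}$ finite in the text and countable in the supplement. Here it may be any Borel set with $\{0,1\}\subset\mathcal{D}\subset[0,1]$.

Let $g_k=1\{Z=z_k\}$. Let $\mathcal{H}$ consist of the following functions on $\mathbb{R}\times\mathcal{D}\times\mathcal{Z}$:
\[
(-1)^d\,1\{Y\in B,D=d\}\quad\text{and}\quad 1\{D\le c\},
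\]
where $d\in\{0,1\}$, $B$ is a closed interval, and $c\in\mathbb{R}$. The constants $0$ and $1$ belong to $\mathcal{H}$. The larger class $\bar{\mathcal{H}}$ allows every interval $B$ and also contains the functions $1\{D<c\}$. Put
\[
\Theta=\mathcal{H}\times\{1,\ldots,K-1\},\qquad \bar\Theta=\bar{\mathcal{H}}\times\{1,\ldots,K-1\}.
\]
For a distribution $Q$, let $Q(h|z_k)=Q(hg_k)/Q(g_k)$ and $\Lambda(Q)=\prod_{k=1}^KQ(g_k)$, and define on $\bar\Theta$
\[
\phi_Q(h,k)=Q(h|z_{k+1})-Q(h|z_k),\qquad
\sigma_Q^2(h,k)=\Lambda(Q)\sum_{j=k}^{k+1}\frac{Q(h^2|z_j)-Q(h|z_j)^2}{Q(g_j)}.
\]
Each numerator is at most $1/4$ and $\Lambda(Q)\le Q(g_j)$, so $\sigma_Q\le1$. The implication of instrument validity to be tested is
\[
H_0:\ \phi_Q\le0\text{ on }\Theta.
\]
Every member of $\bar{\mathcal{H}}$ is a pointwise limit of members of $\mathcal{H}$. Hence $H_0$ is equivalent to $\phi_Q\le0$ on $\bar\Theta$.

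\section{Test Formulation}

The assumptions, the statistic, and the critical value are those of \citet{sun}.

\begin{assumption}\label{ass.data}
For each $n$, the observations $(Y_i,D_i,Z_i)$, $i\le n$, are i.i.d.\ with distribution $P_n$, under which $Z_i$ has support $\mathcal{Z}$.
\end{assumption}

\begin{assumption}\label{ass.path}
There are a distribution $P$ and a measurable function $v_0$ such that $\sqrt n(\sqrt{p_n}-\sqrt p)\to v_0\sqrt p/2$ in $L^2(\lambda)$, where $p_n$ and $p$ are the densities of $P_n$ and $P$ with respect to a common dominating measure $\lambda$.
\end{assumption}

\begin{assumption}\label{ass.nu}
The set $\Xi\subset(0,1]$ is compact, and $\nu$ is a Borel measure on $\Xi$ with $0<\nu(\Xi)<\infty$.
\end{assumption}

We take $\Lambda(P)>0$; Remark \ref{rem.trivial} covers the trivial case $\Lambda(P)=0$. For a nonempty $A\subset\bar\Theta$ and bounded functions $f$ and $s$ on $\bar\Theta$, let
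\[
\mathcal{S}_A(f,s)=\int_\Xi\,\sup_{t\in A}\frac{f(t)}{\xi\vee s(t)}\,\mathrm{d}\nu(\xi).
\]
The integrand is continuous in $\xi$. Let $\hat P_n$ be the empirical distribution, and put $\hat\phi=\phi_{\hat P_n}$, $\hat\sigma=\sigma_{\hat P_n}$, and $T_n=n\Lambda(\hat P_n)$. The test statistic is
\begin{equation}\label{eq.TS}
TS_n=\mathcal{S}_\Theta(\sqrt{T_n}\,\hat\phi,\hat\sigma).
\end{equation}

To describe its limit, let $\mathbb{G}_P$ be a $P$-Brownian bridge, that is, a centered Gaussian process with covariance $P(vv')-P(v)P(v')$. We use the version with continuous paths constructed in the Appendix. Let $\mu(v)=P(vv_0)$, and define a linear map $\mathcal{L}$ by
\[
\mathcal{L}(M)(h,k)=\sqrt{\Lambda(P)}\,\{M_{k+1}(h)-M_k(h)\},\qquad
M_j(h)=\frac{M(hg_j)-P(h|z_j)M(g_j)}{P(g_j)}.
\]
Set $\mathbb{G}_0=\mathcal{L}(\mathbb{G}_P)$ and $\mathbb{G}=\mathbb{G}_0+\mathcal{L}(\mu)$. The contact sets $\Psi$ and $\bar\Psi$ are the zero sets of $\phi_P$ in $\Theta$ and $\bar\Theta$. Both contain the points with $h=0$. Finally, let
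\[
\mathbb{T}=\mathcal{S}_{\bar\Psi}(\mathbb{G},\sigma_P),\qquad \mathbb{T}_0=\mathcal{S}_{\bar\Psi}(\mathbb{G}_0,\sigma_P).
\]

\begin{theorem}[Sun, 2023, Theorem 3.1]\label{thm.limit}
Let Assumptions \ref{ass.data}--\ref{ass.nu} hold, and let every $P_n$ satisfy $H_0$. Then $TS_n\leadsto\mathbb{T}$. If $\mathcal{D}$ is finite, then $\mathbb{T}=\mathcal{S}_\Psi(\mathbb{G},\sigma_P)$.
\end{theorem}

\subsection{Bootstrap-based Inference}

Fix $\alpha\in(0,1)$, $\xi_0>0$, and positive numbers $\tau_n\to\infty$ with $\tau_n/\sqrt n\to0$. The test has three steps.
\begin{enumerate}
\item[(1)] Estimate the contact set by
\begin{equation}\label{eq.Psihat}
\hat\Psi=\{t\in\Theta:\sqrt{T_n}\,|\hat\phi(t)|\le\tau_n(\xi_0\vee\hat\sigma(t))\}.
\end{equation}
\item[(2)] Let $\hat P_n^B$ be the empirical distribution of $n$ independent draws from $\hat P_n$. Compute $\hat\phi^B$, $\hat\sigma^B$, and $T_n^B$ from $\hat P_n^B$ as above, and set
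\[
G_n^B=\sqrt{T_n^B}\,(\hat\phi^B-\hat\phi),\qquad TS_n^B=\mathcal{S}_{\hat\Psi}(G_n^B,\hat\sigma^B).
\]
\item[(3)] Reject when $TS_n$ exceeds $\hat c_{1-\alpha}=\inf\{c:\mathbb{P}(TS_n^B\le c\mid\text{data})\ge1-\alpha\}$.\footnote{The statistics and the critical value are measurable, since they depend on the data only through the $Z_i$ and the finitely many comparisons among the $Y_i$ and among $0,1,D_1,\ldots,D_n$.}
\end{enumerate}
Every member of $\bar{\mathcal{H}}$ agrees on the observed sample with a member of $\mathcal{H}$. Replacing $\Theta$ by $\bar\Theta$ in \eqref{eq.TS} and \eqref{eq.Psihat} therefore changes neither $TS_n$ nor $TS_n^B$. We make this replacement from now on.

The next lemma takes the place of the delta method. It holds for each sample.

\begin{lemma}\label{lem.squeeze}
Let $G_n=\sqrt{T_n}(\hat\phi-\phi_P)$. If $\phi_P\le0$, $T_n>0$, and $\|G_n\|\le\xi_0\tau_n$, then
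\begin{gather}
\bar\Psi\subset\hat\Psi\subset\{t:|\phi_P(t)|\le(1+2\xi_0)\tau_n/\sqrt{T_n}\},\label{eq.sets}\\
\mathcal{S}_{\bar\Psi}(G_n,\hat\sigma)\le TS_n\le\mathcal{S}_{\hat\Psi}(G_n,\hat\sigma).\label{eq.squeeze}
\end{gather}
\end{lemma}

Both bounds in \eqref{eq.squeeze}, and $TS_n^B$ as well, are suprema of a convergent process over sets that shrink to $\bar\Psi$. This common form yields Theorem \ref{thm.limit} and the size statement below.

\begin{theorem}[Sun, 2023, Theorem 3.2]\label{thm.test}
Let Assumptions \ref{ass.data}--\ref{ass.nu} hold.
\begin{enumerate}
\item[(i)] Let every $P_n$ satisfy $H_0$, and let the CDF of $\mathbb{T}_0$ be continuous and strictly increasing at its $1-\alpha$ quantile. Then $\lim_n\mathbb{P}(TS_n>\hat c_{1-\alpha})$ exists and is at most $\alpha$. It equals $\alpha$ if $P_n=P$ for all large $n$.
\item[(ii)] Let $P$ violate $H_0$, and let $P_n=P$ for all large $n$. Then $\mathbb{P}(TS_n>\hat c_{1-\alpha})\to1$.
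\end{enumerate}
\end{theorem}

\section{Conclusion}

We derived the asymptotic properties of the test of \citet{sun} from a finite sample inequality and the classical Donsker theorem. The argument treats the bootstrap directly under $P_n$ and does not need a discrete treatment. It also proves consistency without the regularity of a second limiting CDF, which the original proof assumes in a footnote. As in the original theorem, size is controlled along local sequences; we make no claim of uniformity over the whole null.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
\section{Proofs of Main Results}

We use Donsker's theorem in the following form, known as Skorokhod's construction \citep[Section 3.1]{sw}.

\begin{quote}
There is a probability space carrying a Brownian bridge $\mathbb{B}$ on $[0,1]$ and, for each $n$, independent uniform variables $U_{n1},\ldots,U_{nn}$ on $(0,1)$, such that almost surely $\mathbb{B}$ is continuous and $\|\mathbb{B}_n-\mathbb{B}\|\to0$, where $\mathbb{B}_n(u)=n^{-1/2}\sum_{i=1}^n(1\{U_{ni}\le u\}-u)$.
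\end{quote}

We delete the exceptional null set. Continuity on $\bar\Theta$ refers to the semimetric $P(|h-h'|)+|k-k'|$. The functions $\phi_P$ and $\sigma_P$ are continuous, since $h^2=|h|$ and $\Lambda(P)>0$.

\begin{proof}[Proof of Lemma \ref{lem.squeeze}]
We have $\sqrt{T_n}\hat\phi\le G_n$, with equality on $\bar\Psi$. The equality gives the first inclusion and the lower bound. On $\hat\Psi$,
\[
\sqrt{T_n}|\phi_P|\le\sqrt{T_n}|\hat\phi|+\|G_n\|\le(\xi_0\vee1)\tau_n+\xi_0\tau_n,
\]
which gives the second inclusion. Since $\hat\phi$ vanishes at $h=0$, the supremum in $TS_n$ may be restricted to $\{\hat\phi\ge0\}$. On that set $0\le\sqrt{T_n}\hat\phi\le G_n\le\xi_0\tau_n$. The set is therefore contained in $\hat\Psi$, and the upper bound follows.
\end{proof}

\begin{lemma}\label{lem.sup}
The space $\bar\Theta$ is compact. Suppose that $f$ is continuous, $\|f_n-f\|\to0$, and $\|s_n-\sigma_P\|\to0$. If $\bar\Psi\subset A_n\subset\bar\Theta$ for large $n$ and $\sup_{A_n}|\phi_P|\to0$, then $\mathcal{S}_{A_n}(f_n,s_n)\to\mathcal{S}_{\bar\Psi}(f,\sigma_P)$.
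\end{lemma}

\begin{proof}
Any sequence $(h_n,k_n)$ has a subsequence along which $k_n$ is constant and the $h_n$ differ only in their endpoints, each of which is monotone. Along it $h_n$ converges pointwise, hence in $L^1(P)$, to a member of $\bar{\mathcal{H}}$. This proves compactness, and so $f$ is bounded.

Since $\min\Xi>0$, the ratio $f_n/(\xi\vee s_n)$ converges to $q_\xi=f/(\xi\vee\sigma_P)$ uniformly on $\Xi\times\bar\Theta$. By bounded convergence it suffices to show that $\sup_{A_n}q_\xi\to m:=\sup_{\bar\Psi}q_\xi$ for each $\xi$. For large $n$ the left side is at least $m$. Suppose that $q_\xi(t_n)\ge m+\varepsilon$ along a subsequence, with $t_n\in A_n$ and $\varepsilon>0$. A limit point $t$ of this subsequence satisfies $\phi_P(t)=0$ and $q_\xi(t)\ge m+\varepsilon$, which contradicts the definition of $m$.
\end{proof}

We next code an observation as one number. Fix an increasing bijection $\ell:\mathbb{R}\to(0,1)$, and on $\{Z=z_k\}$ set
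\[
W=3k+\begin{cases}\ell(Y)&\text{if }D=0,\\ 1+D&\text{if }0<D<1,\\ 2+\ell(Y)&\text{if }D=1.\end{cases}
\]
For $h\in\bar{\mathcal{H}}$, each of $g_k$, $hg_k$, and $h^2g_k$ equals $\pm1_I(W)$ for some interval $I$. The test thus depends on the data only through $W_1,\ldots,W_n$. We identify each distribution with the law of $W$ under it, and regard it as a function on
\[
\mathcal{V}=\{\pm1_I:I\subset\mathbb{R}\text{ is an interval}\}.
\]
We also regard $\mu$ as a function on $\mathcal{V}$, with value $P(v(W)v_0)$ at $v$.

\begin{lemma}\label{lem.ratio}
Let $Q_n$ and $R_n$ be distributions with $\|Q_n-P\|\to0$ and $\|\sqrt n(R_n-Q_n)-M\|\to0$ for a bounded function $M$ on $\mathcal{V}$. Then $\Lambda(R_n)\to\Lambda(P)$ and, uniformly on $\bar\Theta$,
\[
\phi_{R_n}\to\phi_P,\qquad\sigma_{R_n}\to\sigma_P,\qquad\sqrt{n\Lambda(R_n)}\,(\phi_{R_n}-\phi_{Q_n})\to\mathcal{L}(M).
\]
\end{lemma}

\begin{proof}
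We have $\|R_n-P\|\to0$ and $P(g_j)>0$, which gives all claims but the last. For the last, multiply by $\sqrt{n\Lambda(R_n)}$ the following identity, valid for large $n$:
\[
R_n(h|z_j)-Q_n(h|z_j)=\frac{(R_n-Q_n)(hg_j)-Q_n(h|z_j)\,(R_n-Q_n)(g_j)}{R_n(g_j)}.\qedhere
\]
\end{proof}

Let $F_Q$ be the CDF of $W$ under $Q$. Define $\mathbb{G}_P(\pm1_I)$ as $\pm$ the increment of $\mathbb{B}\circ F_P$ over $I$. For example, $\mathbb{G}_P(1_{[a,b]})=\mathbb{B}(F_P(b))-\mathbb{B}(F_P(a-))$.

\begin{lemma}\label{lem.couple}
The process $\mathbb{G}_P$ is a $P$-Brownian bridge whose paths are bounded and $L^1(P)$-continuous on $\mathcal{V}$. If $\|Q_n-P\|\to0$ and $R_n$ is the empirical distribution of $F_{Q_n}^{-1}(U_{n1}),\ldots,F_{Q_n}^{-1}(U_{nn})$, then $\|\sqrt n(R_n-Q_n)-\mathbb{G}_P\|\to0$ at every sample point.
\end{lemma}

\begin{proof}
The value $\mathbb{G}_P(1_I)$ is the increment of $\mathbb{B}$ over the interval $\{u:F_P^{-1}(u)\in I\}$, and $F_P^{-1}$ carries Lebesgue measure to $P$. This gives the covariance and boundedness. For $v,v'\in\mathcal{V}$, the function $(v-v')\circ F_P^{-1}$ is a sum of at most two signed indicators of intervals, each of length at most $P(|v-v'|)$. Hence $|\mathbb{G}_P(v)-\mathbb{G}_P(v')|\le2w(P(|v-v'|))$, where $w$ is the modulus of continuity of $\mathbb{B}$.

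Since $F^{-1}(u)\le x$ if and only if $u\le F(x)$, we have $\sqrt n(F_{R_n}-F_{Q_n})=\mathbb{B}_n\circ F_{Q_n}$. Moreover,
\[
\|\mathbb{B}_n\circ F_{Q_n}-\mathbb{B}\circ F_P\|\le\|\mathbb{B}_n-\mathbb{B}\|+w(\|Q_n-P\|)\to0.
\]
The bound passes to one-sided limits, and taking increments at most doubles it.
\end{proof}

We now apply these lemmas to the sample and the bootstrap. Assumption \ref{ass.path} gives $P(v_0^2)<\infty$ and $\sqrt{p_n}+\sqrt p\to2\sqrt p$ in $L^2(\lambda)$. Multiplying by $\sqrt n(\sqrt{p_n}-\sqrt p)$ and using the Cauchy--Schwarz inequality, we get $\sqrt n(p_n-p)\to v_0p$ in $L^1(\lambda)$. Thus
\begin{equation}\label{eq.drift}
\|\sqrt n(P_n-P)-\mu\|\to0\quad\text{and}\quad P(v_0)=0.
\end{equation}
The same inequality shows that $\mu$ is bounded and $L^1(P)$-continuous on $\mathcal{V}$. Hence $\mathbb{G}_0$ and $\mathbb{G}$ have continuous paths on $\bar\Theta$.

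Take two independent copies of Skorokhod's construction, with sample points $\omega$ and $\omega'$, and mark the objects of the second by primes. Generate the data and the bootstrap sample by
\[
W_i=F_{P_n}^{-1}(U_{ni}(\omega)),\qquad W_i^B=F_{\hat P_n}^{-1}(U'_{ni}(\omega')).
\]
For each $n$ the data have the required law, and for fixed $\omega$ the $W_i^B$ are independent draws from $\hat P_n$. It therefore suffices to prove the theorems on this space. Lemma \ref{lem.couple} with $Q_n=P_n$, together with \eqref{eq.drift}, gives $\sqrt n(\hat P_n-P)\to\mathbb{G}_P+\mu$ uniformly. In particular $\|\hat P_n-P\|\to0$. For fixed $\omega$ we may then apply the same lemma to the second copy with $Q_n=\hat P_n$, which gives $\sqrt n(\hat P_n^B-\hat P_n)\to\mathbb{G}_P'$ uniformly.

Now use Lemma \ref{lem.ratio} with $(Q_n,R_n)$ equal in turn to $(P,P_n)$, $(P,\hat P_n)$, and $(\hat P_n,\hat P_n^B)$. For almost every $\omega$ and every $\omega'$, uniformly on $\bar\Theta$,
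\begin{gather}
\phi_{P_n}\to\phi_P,\qquad\sqrt{n\Lambda(P_n)}\,(\phi_{P_n}-\phi_P)\to\mathcal{L}(\mu),\label{eq.pop}\\
T_n/n\to\Lambda(P),\qquad\hat\phi\to\phi_P,\qquad\hat\sigma\to\sigma_P,\qquad G_n\to\mathbb{G},\label{eq.sample}\\
\hat\sigma^B\to\sigma_P,\qquad G_n^B\to\mathbb{G}_0'.\label{eq.boot}
\end{gather}
In the proofs below, $\omega$ is any such point.

\begin{proof}[Proof of Theorem \ref{thm.limit}]
By \eqref{eq.pop} and $H_0$, we have $\phi_P\le0$ on $\bar\Theta$. By \eqref{eq.sample}, $\|G_n\|$ is bounded and $\tau_n/\sqrt{T_n}\to0$. Since $\tau_n\to\infty$, Lemma \ref{lem.squeeze} applies for large $n$. By \eqref{eq.sets}, the sets $A_n=\hat\Psi$ satisfy the conditions of Lemma \ref{lem.sup}, as do the sets $A_n=\bar\Psi$. Both bounds in \eqref{eq.squeeze} therefore converge to $\mathbb{T}$, and $TS_n\to\mathbb{T}$ almost surely.

Let $\mathcal{D}$ be finite. By continuity it remains to show that $\Psi$ is dense in $\bar\Psi$. Each function $1\{D<c\}$ now belongs to $\mathcal{H}$, as does $0$. So consider $(h,k)\in\bar\Psi$ with $h=(-1)^d1\{Y\in B,D=d\}$ and $B$ nonempty. Take compact intervals $B_m\uparrow B$, and let $h_m$ be the corresponding functions. The interval $B$ is the disjoint union of $B_m$ and at most two other intervals. The values of $\phi_P$ on these pieces are nonpositive and sum to zero, so all of them vanish. Hence $(h_m,k)\in\Psi$, and $(h_m,k)\to(h,k)$.
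\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.test}]
(i). Let $F_0$ be the CDF of $\mathbb{T}_0$ and $c$ its $1-\alpha$ quantile, so that $F_0(c-\varepsilon)<F_0(c)=1-\alpha<F_0(c+\varepsilon)$ for all $\varepsilon>0$. Fix $\omega$. By \eqref{eq.boot} and Lemma \ref{lem.sup}, again with $A_n=\hat\Psi$, we have $TS_n^B\to\mathbb{T}_0'$ for every $\omega'$. The bootstrap CDF thus converges to $F_0$ at continuity points, which forces $\hat c_{1-\alpha}\to c$. Since $TS_n\to\mathbb{T}$ almost surely, bounded convergence gives
\begin{equation}\label{eq.size}
\mathbb{P}(TS_n>\hat c_{1-\alpha})\to\mathbb{P}(\mathbb{T}>c),
\end{equation}
provided that $\mathbb{P}(\mathbb{T}=c)=0$.

We check this proviso by the change of measure of \citet{cm}. The suprema may be taken over a countable dense subset of $\bar\Psi$. Hence $\mathbb{T}_0=\Gamma(\mathbb{G}_P)$ and $\mathbb{T}=\Gamma(\mathbb{G}_P+\mu)$ for one measurable function $\Gamma$ of countably many coordinates. Only laws matter here, so we may adjoin to these coordinates of the $P$-Brownian bridge one more, $N=\mathbb{G}_P(v_0)$. By \eqref{eq.drift}, $E[\mathbb{G}_P(v)N]=\mu(v)$. Put $L=\exp(N-E[N^2]/2)$. For a finite sum $X=\sum_ia_i\mathbb{G}_P(v_i)$,
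\[
E[Le^X]=\exp\bigl(E[X^2]/2+E[XN]\bigr)=E\bigl[e^{X+\sum_ia_i\mu(v_i)}\bigr].
\]
Under the probability measure with density $L$, the coordinates of $\mathbb{G}_P$ therefore have the original law of those of $\mathbb{G}_P+\mu$. So $\mathbb{P}(\mathbb{T}=c)=E[L\,1\{\mathbb{T}_0=c\}]=0$, because $F_0$ is continuous at $c$.

On $\bar\Psi$ we have $\phi_{P_n}\le0=\phi_P$, so $\mathcal{L}(\mu)\le0$ there by \eqref{eq.pop}. Hence $\mathbb{T}\le\mathbb{T}_0$, and the limit in \eqref{eq.size} is at most $1-F_0(c)=\alpha$. If $P_n=P$ for large $n$, then $\mu=0$ by \eqref{eq.drift}, so $\mathbb{T}=\mathbb{T}_0$ and the limit is $\alpha$.

(ii). Choose $t\in\Theta$ with $\phi_P(t)>0$, and fix $\omega$. Since $\xi\vee\hat\sigma\le1$, \eqref{eq.sample} shows that $TS_n\ge\nu(\Xi)\sqrt{T_n}\hat\phi(t)$ for large $n$, and that this bound tends to infinity. On the other hand,
\[
TS_n^B\le\nu(\Xi)\,\|G_n^B\|/\min\Xi.
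\]
By \eqref{eq.boot} the right side has a finite limit for every $\omega'$, so its $1-\alpha$ quantile stays bounded. Thus $TS_n>\hat c_{1-\alpha}$ for all large $n$, almost surely, and the rejection probability tends to one.
\end{proof}

\begin{remark}\label{rem.trivial}
Suppose $P(g_k)=0$ for some $k$. Restricting the integral in Assumption \ref{ass.path} to $\{Z=z_k\}$ gives $nP_n(g_k)\to0$, so $T_n=TS_n=0$ with probability tending to one. With the convention $0\cdot\infty=0$ of \citet{sun}, $\mathbb{G}=\mathbb{G}_0=0$, and Theorem \ref{thm.limit} holds. The hypotheses of Theorem \ref{thm.test} exclude this case: in (i) the CDF of $\mathbb{T}_0=0$ jumps at its quantile, and in (ii) the instrument has support $\mathcal{Z}$ under $P_n=P$.
\end{remark}

\end{document}
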